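\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\bP}{{\mathbf P}}
\newcommand{\bPi}{{\mathbf\Pi}}
\newcommand{\bA}{{\mathbf A}}
\newcommand{\bB}{{\mathbf B}}
\newcommand{\bD}{{\mathbf D}}
\newcommand{\bE}{{\mathbf E}}
\newcommand{\bI}{{\mathbf I}}
\newcommand{\bK}{{\mathbf K}}
\newcommand{\bM}{{\mathbf M}}
\newcommand{\bN}{{\mathbf N}}
\newcommand{\bQ}{{\mathbf Q}}
\newcommand{\bR}{{\mathbf R}}
\newcommand{\bW}{{\mathbf W}}
\newcommand{\dd}{{\rm d}}
\begin{document}
\title{Operator Edgeworth expansions by deflation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of Szewczak's operator Edgeworth expansions for a
uniformly ergodic Markov chain whose transition probabilities lie between two
positive multiples of its initial law. The hypotheses are unchanged: the
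functional is centred, has $k\geq3$ moments, is non-lattice and, if $k>3$,
satisfies Cram\'er's condition. One scalar equation and one algebraic identity
take the place of spectral perturbation theory.
\end{abstract}

\section{Introduction}

Let $\xi_0,\xi_1,\ldots$ be a Markov chain on a measurable space
$(\mathbb S,\mathcal S)$ with transition kernel $P(x,A)$ and initial law $\mu$.
We suppose it to be uniformly ergodic, so that the law of $\xi_n$ tends to a
stationary law $\pi$. Integrals are written $\mu(g)$ and $\pi(g)$. For a real
measurable function $f$ with $\pi(f)=0$ put $S_n=f(\xi_1)+\cdots+f(\xi_n)$ and
\begin{equation}\label{sigma}
\sigma^2=\pi(f^2)+2\sum_{j\geq1}{\rm E}_\pi[f(\xi_0)f(\xi_j)].
\end{equation}
Under the hypotheses below the series converges and $\sigma^2>0$
(Lemma~\ref{lvar}).

Asymptotic expansions for the law of $S_n$ go back to Nagaev (1957, 1961).
Szewczak (2007) kept track of both ends of the trajectory by means of the
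operators
\[
(\bK_{n,z}g)(x)={\rm E}_x\bigl[g(\xi_n);\ S_n<z\sigma\sqrt n\,\bigr],
\qquad g\in L^\infty(\mu).
\]
Under the conditions recalled in Section 2 he obtained the expansion
\begin{equation}\label{main}
\sup_{z\in\mathbb R}\Bigl\|\bK_{n,z}-\sum_{m=0}^{k-2}n^{-m/2}\bA_{m,z}\Bigr\|
=o\bigl(n^{-(k-2)/2}\bigr)
\end{equation}
with explicit operators $\bA_{m,z}$. We use the ordinary operator norm on
complex $L^\infty(\mu)$. It dominates his norm, which tests only $0\leq g\leq1$.

Szewczak's proof defines spectral projections by contour integrals and then
expands in turn the resolvent, the projection, the eigenvalue and its $n$th
power. It takes the spectral gap and the estimate away from the origin from
Nagaev, and the positivity of $\sigma$ from Jensen (1991). The shortest later
route known to us would be to adapt the argument that Fernando and Liverani
(2018) give for distribution functions, and to combine it with Lemma 4.1 of
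Hafouta, Pathirana and Williams (2026). This still requires a spectral gap, the
perturbation theorem for an isolated eigenvalue, and a contour integral for the
remainder. The perturbation theorem can also be derived from the implicit
function theorem in Banach spaces, the gap being given (Hennion and Herv\'e,
2001; Kloeckner, 2017). Much more general settings are treated, with heavier
perturbation theory, by Herv\'e and P\`ene (2009) and Fernando and P\`ene (2020).

Our aim is to prove (\ref{main}) without these tools. We solve one scalar
equation to find an eigenfunction of the characteristic operator $\bP_t$, and
subtract from $\bP_t$ a rank-one operator built on that eigenfunction. What is
left is a strict contraction $\bN_t$, and two lines of algebra give
\[
\bP_t^n=\lambda_t^n\bPi_t+(\bI-\bPi_t)\bN_t^n .
\]
The spectral gap, the smooth eigenprojection and the remainder estimate are all
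read off from this construction. A single application of Taylor's formula then
yields the whole expansion. Apart from calculus, including the
finite-dimensional implicit function theorem, we quote only Esseen's smoothing
inequality.

The Fourier framework is the classical one, and the devices we combine have
their own history. The rank-one subtraction is Wielandt's deflation from matrix
theory (see Brauer, 1952). Building an eigenfunction from a minorization is
standard (Nummelin, 1984; Kontoyiannis and Meyn, 2003; see also Chino, Kinjo and
Oizumi, 2026). Inequality (\ref{two}) is the lemma of Hafouta, Pathirana and
Williams mentioned above, and we include its short proof. Expansion in an
auxiliary variable is familiar for independent summands (cf.\ \S9 in Bobkov,
Chistyakov and G\"otze, 2011). The step we have not seen elsewhere is the use of
deflation to obtain Nagaev's decomposition, with its remainder, directly from
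the minorization.

Section 2 states the theorems. Section 3 treats the characteristic operator, and
Section 4 completes the proofs.

\section{The main results}

Let $\psi\equiv1$ and $\bPi g=\pi(g)\psi$. Let $\mu_f$ be the law of $f$ under
$\mu$ and $\widehat\mu_f(t)=\mu(e^{itf})$. The transition operator and the
characteristic operator are
\[
(\bP g)(x)=\int g(y)P(x,\dd y),\qquad \bP_tg=\bP(e^{itf}g).
\]
By the Markov property, $(\bP_t^ng)(x)={\rm E}_x[e^{itS_n}g(\xi_n)]$.

\medskip\noindent
Condition $(\Psi)$: \emph{for some $0<\alpha\leq\beta<\infty$ and each
$A\in\mathcal S$,}
\[
\alpha\mu(A)\leq P(x,A)\leq\beta\mu(A)\qquad\mbox{\emph{for $\mu$-almost all }}x.
\]
Szewczak states this for $\mu(A)>0$. For null sets it says only that $\bP$ is
well defined on $L^\infty(\mu)$, which his setting presupposes.

Suppose that $(\Psi)$ holds and $\mu(|f|^k)<\infty$ for an integer $k\geq3$.
Lemma~\ref{ldef} will show that, for small $t$, $\bP_t$ has a simple eigenvalue
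$\lambda_t$ exceeding the rest of the spectrum in modulus. This principal
eigenvalue and its eigenprojection $\bPi_t$ are of class $C^k$. Define the
cumulants $\gamma_j$ and the operators $\bPi^{(j)}$ by
\[
\ln\lambda_t=\sum_{j=1}^k\frac{(it)^j}{j!}\gamma_j+o(|t|^k),\qquad
\bPi_t=\sum_{j=0}^k\frac{(it)^j}{j!}\bPi^{(j)}+o(|t|^k).
\]
Write $\mathfrak N$ for the standard normal distribution function,
$\mathfrak n=\mathfrak N'$, and $H_r=(-1)^r\mathfrak n^{(r)}/\mathfrak n$ for
the Hermite polynomials. Put $\bA_{0,z}=\mathfrak N(z)\bPi$ and, for
$1\leq m\leq k-2$,
\begin{equation}\label{coef}
\bA_{m,z}=-\mathfrak n(z)\sum H_{m-1+2(k_1+\cdots+k_m)}(z)\,
\frac{\bPi^{(j)}}{j!\,\sigma^j}
\prod_{l=1}^m\frac1{k_l!}
\Bigl(\frac{\gamma_{l+2}}{(l+2)!\,\sigma^{l+2}}\Bigr)^{k_l}.
\end{equation}
The sum runs over the non-negative integers $j,k_1,\ldots,k_m$ with
$j+k_1+2k_2+\cdots+mk_m=m$. These are Szewczak's
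coefficients.\footnote{His $\hat\bP_1^{(j)}$ is our $\bPi^{(j)}$. We correct two
misprints in his definitions: the factor $1/(m!\,\sigma^m)$ is missing from the
term $j=m$, and $\mu$ appears for $\pi$ in the integral defining $\bPi$. His
proofs and his Corollary 1 use the forms given here.}

\begin{theorem}[Szewczak, 2007]\label{t1}
Assume $(\Psi)$, $\mu(|f|^k)<\infty$ for an integer $k>3$, $\pi(f)=0$, and
Cram\'er's condition
\begin{equation}\label{cramer}
\limsup_{|t|\to\infty}|\widehat\mu_f(t)|<1.
\end{equation}
Then the expansion (\ref{main}) is valid.
\end{theorem}

For the first correction term it is enough that $\mu_f$ be non-lattice, that is,
$|\widehat\mu_f(t)|<1$ for all $t\neq0$. This property follows from
(\ref{cramer}), because if $|\widehat\mu_f|$ equals $1$ at a point, then it does
so at all integer multiples of that point.

\begin{theorem}[Szewczak, 2007]\label{t2}
Assume $(\Psi)$, $\mu(|f|^3)<\infty$, $\pi(f)=0$, and that $\mu_f$ is
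non-lattice. Then (\ref{main}) is valid for $k=3$.
\end{theorem}

The coefficients can be computed from the operators $\bP^{(j)}g=\bP(f^jg)$ and
$\bE=\sum_{\nu\geq0}(\bP^\nu-\bPi)$ by the recursion (\ref{rec}) below. Its first
step gives the following formula.

\begin{corollary}\label{c1}
Under the hypotheses of Theorem~\ref{t2}, in operator norm and uniformly in $z$,
\[
\bK_{n,z}=\mathfrak N(z)\bPi+\frac{\mathfrak n(z)}{\sqrt n}
\Bigl(\frac{\gamma_3(1-z^2)}{6\sigma^3}\bPi
-\frac{\bE\bP^{(1)}\bPi+\bPi\bP^{(1)}\bE}{\sigma}\Bigr)+o(n^{-1/2}).
\]
\end{corollary}

With $\mu$ uniform, this covers both of Szewczak's examples: strictly positive
stochastic matrices, and transition densities on $[0,1]$ bounded away from zero
and infinity.

\section{Characteristic operator}

Throughout this section $(\Psi)$ holds, $\mu(|f|^k)<\infty$ with $k\geq3$,
$\pi(f)=0$, and $\mu_f$ is non-lattice. Smoothness of operator functions refers
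to the operator norm.

Approximation by simple functions turns $(\Psi)$ into
$\alpha\mu(u)\leq\bP u\leq\beta\mu(u)$ a.e., for every measurable $u\geq0$. In
particular $\bP^nu\leq\beta\mu(u)$ for $n\geq1$, whence $\pi\leq\beta\mu$. Write
\[
\bP=\alpha\bM+\bQ,\qquad \bM g=\mu(g)\psi .
\]
The operator $\bQ$ is positive and $\bQ\psi=(1-\alpha)\psi$, so
$\|\bQ\|=1-\alpha$.

The first lemma collects the properties that hold on the whole real line.

\begin{lemma}\label{ltwo}
The function $t\mapsto\bP_t$ is $C^k$, its $j$th derivative at $0$ is
$i^j\bP^{(j)}$, $\|\bP_t\|\leq1$, and
\begin{equation}\label{two}
\|\bP_t^2\|\leq1-\alpha^2\bigl(1-|\widehat\mu_f(t)|\bigr).
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{ltwo}]
By dominated convergence, $t\mapsto e^{itf}$ is $C^k$ with values in $L^1(\mu)$.
The operator $g\mapsto\bP(ug)$ depends linearly on $u\in L^1(\mu)$ and has norm
at most $\beta\mu(|u|)$. This gives the smoothness and the derivatives.

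Multiplication by $e^{itf}$ is an isometry, so $\|\bP_t\|\leq1$ and
$\|\bP_t^2\|\leq\|(\alpha\bM+\bQ)e^{itf}(\alpha\bM+\bQ)\|$. One of the four terms
of this product is $\alpha^2\bM e^{itf}\bM=\alpha^2\widehat\mu_f(t)\bM$. The
norms of the other three add up to at most $1-\alpha^2$.
\end{proof}

The next lemma replaces perturbation theory.

\begin{lemma}\label{ldef}
There are $\delta>0$, $\kappa\in(0,1)$ and $C^k$ functions $\lambda_t$, $\bPi_t$,
$\bN_t$ on $[-\delta,\delta]$ such that $\|\bN_t\|\leq\kappa<|\lambda_t|$ and
\begin{equation}\label{id}
\bP_t^n=\lambda_t^n\bPi_t+(\bI-\bPi_t)\bN_t^n,\qquad n\geq0.
\end{equation}
Here $\lambda_t$ is the principal eigenvalue of $\bP_t$ and $\bPi_t$ is its
eigenprojection. Moreover $\lambda_0=1$ and $\bPi_0=\bPi$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{ldef}]
Since $\|\bQ\|<1$, the operator $\bI-\bQ$ is invertible. Hence
\[
h(t,\zeta)=\alpha(\zeta\bI-\bP_t+\alpha\bM)^{-1}\psi
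\]
is defined and $C^k$ near $(0,1)\in\mathbb R\times\mathbb C$, and
$h(0,\zeta)=\alpha(\zeta-1+\alpha)^{-1}\psi$. For $t=0$ the scalar equation
$\mu(h(t,\zeta))=1$ thus has the simple root $\zeta=1$. The implicit function
theorem continues it to a $C^k$ root $\lambda_t$. Put $h_t=h(t,\lambda_t)$. Then
$\bM h_t=\psi$, so the definition of $h$ gives
\begin{equation}\label{eig}
\bP_th_t=\lambda_th_t,\qquad h_0=\psi .
\end{equation}

Now deflate: set $\bB_tg=\alpha\mu(g)h_t$ and $\bN_t=\bP_t-\bB_t$. Then
$\bN_0=\bQ$. Fix $\kappa\in(1-\alpha,1)$, choose $\delta$ so that
$\|\bN_t\|\leq\kappa$ and $|\lambda_t-1|<1-\kappa$ for $|t|\leq\delta$, and define
\[
\bPi_t=\bB_t(\lambda_t\bI-\bN_t)^{-1}.
\]
The range of $\bPi_t$ is $\mathbb Ch_t$, and $\bB_t=\lambda_t\bPi_t-\bPi_t\bN_t$.
Therefore
\[
\bP_t\bPi_t=\lambda_t\bPi_t,\qquad
\bP_t(\bI-\bPi_t)=\bN_t+\bB_t-\lambda_t\bPi_t=(\bI-\bPi_t)\bN_t .
\]
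Iterating these two relations and adding them gives (\ref{id}).

By (\ref{id}), $\bPi_t=\lim_n\lambda_t^{-n}\bP_t^n$. So $\bPi_t$ fixes $h_t$ and
commutes with $\bP_t$. It is thus a projection onto $\mathbb Ch_t$ with an
invariant kernel, on which $\bP_t^n$ has norm $O(\kappa^n)$. This identifies
$\lambda_t$ and $\bPi_t$. Finally, $\bPi_0g=\lim_n\bP^ng$ is a constant function,
and integration against $\mu$ shows that its value is $\pi(g)$.
\end{proof}

Since $\bP_{-t}\bar g=\overline{\bP_tg}$, we have
$\lambda_{-t}=\overline{\lambda_t}$ and $\bPi_{-t}\bar g=\overline{\bPi_tg}$. Hence
the $\gamma_j$ are real and the $\bPi^{(j)}$ preserve real functions. We next
compute the first two cumulants.

\begin{lemma}\label{lvar}
The series (\ref{sigma}) converges, $\gamma_1=0$, and $\gamma_2=\sigma^2>0$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lvar}]
Write $h_t=\psi+itu+o(t)$ in $L^\infty(\mu)$. Integrating (\ref{eig}) against
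$\pi$ gives
\[
(\lambda_t-1)\pi(h_t)=\pi\bigl((e^{itf}-1)h_t\bigr)
=-\tfrac12t^2\bigl(\pi(f^2)+2\pi(fu)\bigr)+o(t^2).
\]
So $\gamma_1=0$ and $\gamma_2=\pi(f^2)+2\pi(fu)$. The linear terms of (\ref{eig})
now give $u=\bP f+\bP u$, and hence $u=\sum_{j=1}^n\bP^jf+\bP^nu$. As
$\pi(f\,\bP^nu)\to\pi(f)\pi(u)=0$, we get $\pi(fu)=\sum_{j\geq1}\pi(f\,\bP^jf)$,
that is, $\gamma_2=\sigma^2$.

The non-lattice law $\mu_f$ has variance $v>0$. By (\ref{two}),
\[
1-\sigma^2t^2+o(t^2)=|\lambda_t|^2\leq\|\bP_t^2\|
\leq1-\tfrac12\alpha^2vt^2+o(t^2).
\]
Thus $\sigma^2\geq\alpha^2v/2$.
\end{proof}

Replacing $f$ by $f/\sigma$ changes neither $\bK_{n,z}$ nor $\bA_{m,z}$, so from
now on $\sigma=1$. Put $s=k-2\geq1$,
$\widehat\bA_m(\theta)=\int e^{i\theta z}\,\dd_z\bA_{m,z}$, and
\begin{equation}\label{D}
\bD_n(\theta)=\bP_{\theta/\sqrt n}^n-\sum_{m=0}^sn^{-m/2}\widehat\bA_m(\theta)
-e^{-\theta^2/2}(\bP^n-\bPi).
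\end{equation}
The last term is exponentially small. It is included to make $\bD_n(0)=0$.
Constants denoted by $C$ depend only on the chain, $f$ and $k$. We close the
section with the estimate near the origin.

\begin{theorem}\label{t3}
Under the assumptions of this section, for sufficiently small $\delta>0$,
\[
\int_{|\theta|\leq\delta\sqrt n}\|\bD_n(\theta)\|\frac{\dd\theta}{|\theta|}
=o(n^{-s/2}).
\]
\end{theorem}

\begin{proof}[Proof of Theorem \ref{t3}]
Let $\Lambda(t)=\ln\lambda_t$. By Lemma~\ref{lvar}, $\Lambda(t)=t^2\varphi(t)$,
where $\varphi(t)=\int_0^1(1-y)\Lambda''(yt)\,\dd y$ is $C^s$ and
$\varphi(0)=-1/2$. Decrease $\delta$ so that ${\rm Re}\,\varphi\leq-1/4$ on
$[-\delta,\delta]$. Regard $t$ and $\theta$ as independent variables in
\[
\bW(t,\theta)=e^{\theta^2\varphi(t)}\bPi_t .
\]
At $t=\theta/\sqrt n$ this is the leading term $\lambda_t^n\bPi_t$ of (\ref{id}).
For fixed $\theta$ and $t\to0$,
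\[
\bW(t,\theta)=e^{-\theta^2/2}
\exp\Bigl(\sum_{l=1}^s\frac{\gamma_{l+2}(i\theta)^2(it)^l}{(l+2)!}\Bigr)
\sum_{j=0}^s\frac{(it)^j}{j!}\bPi^{(j)}+o(|t|^s).
\]
Let $\bW_m(\theta)$ be the coefficient of $t^m$. The Fourier--Stieltjes transform
of $-\mathfrak nH_{r-1}$ is $(i\theta)^re^{-\theta^2/2}$, so definition
(\ref{coef}) says exactly that $\widehat\bA_m(\theta)=\theta^m\bW_m(\theta)$. The
same holds for $m=0$. Taylor's formula at $t=\theta/\sqrt n$ therefore reads
\begin{multline*}
n^{s/2}\Bigl(\lambda_t^n\bPi_t-\sum_{m=0}^sn^{-m/2}\widehat\bA_m(\theta)\Bigr)\\
=\theta^s\int_0^1\frac{(1-y)^{s-1}}{(s-1)!}
\bigl[(\partial_t^s\bW)(yt,\theta)-(\partial_t^s\bW)(0,\theta)\bigr]\dd y .
\end{multline*}
The derivative $\partial_t^s\bW$ is $e^{\theta^2\varphi(t)}$ times a polynomial in
$\theta^2$ of degree at most $s$, with coefficients continuous in $t$. So the
right side tends to $0$ for each fixed $\theta$ as $n\to\infty$. For
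$|\theta|\leq\delta\sqrt n$ its norm is at most
$C|\theta|^s(1+\theta^{2s})e^{-\theta^2/4}$, which is integrable against
$\dd\theta/|\theta|$ because $s\geq1$. By dominated convergence, this part of
$\bD_n$ contributes $o(n^{-s/2})$ to the integral.

Put $\bR_n(t)=(\bI-\bPi_t)\bN_t^n$. Then $\bR_n(0)=\bP^n-\bPi$ has norm at most
$C\kappa^n$, and the product rule gives $\|\bR_n'(t)\|\leq Cn\kappa^n$. Since
$1-e^{-\theta^2/2}\leq|\theta|$, the remaining part of $\bD_n$ satisfies
\[
\bigl\|\bR_n(\theta/\sqrt n)-e^{-\theta^2/2}\bR_n(0)\bigr\|\leq Cn\kappa^n|\theta|.
\]
It contributes $O(n^{3/2}\kappa^n)$.
\end{proof}

\section{Proofs}

We use Esseen's inequality in the following form (Petrov, 1975, Ch.~V, Th.~2).
Let $F$ be bounded and non-decreasing, let $G$ be real, differentiable and of
bounded variation, and let $F(\pm\infty)=G(\pm\infty)$. Denote their
Fourier--Stieltjes transforms by $\widehat F$ and $\widehat G$. Then for every
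$T>0$, with an absolute constant $c$,
\begin{equation}\label{esseen}
\sup_z|F(z)-G(z)|\leq\int_{-T}^T|\widehat F(\theta)-\widehat G(\theta)|
\frac{\dd\theta}{|\theta|}+\frac cT\sup_z|G'(z)|.
\end{equation}

\begin{proof}[Proof of Theorems \ref{t1} and \ref{t2}]
We keep $\sigma=1$ and $s=k-2$, and denote the left side of (\ref{main}) by
$\Delta_n$. Take a measurable $g$ with $0\leq g\leq1$. Fix real versions of the
functions $\bPi^{(j)}g$ bounded by $\|\bPi^{(j)}\|$, and put
\begin{align*}
F_x(z)&={\rm E}_x\bigl[g(\xi_n);\ S_n<z\sqrt n\,\bigr],\\
G_x(z)&=\sum_{m=0}^sn^{-m/2}(\bA_{m,z}g)(x)
+\mathfrak N(z)\bigl({\rm E}_x[g(\xi_n)]-\pi(g)\bigr).
\end{align*}
Both functions tend to $0$ at $-\infty$ and to ${\rm E}_x[g(\xi_n)]$ at $+\infty$,
and $|G_x'|\leq C$. For $x$ outside one $\mu$-null set, the inequality
$|\widehat F_x(\theta)-\widehat G_x(\theta)|\leq\|\bD_n(\theta)\|$ holds for all
rational $\theta$, and so by continuity for all $\theta$. Apply (\ref{esseen}) at
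each such $x$. Every element of the unit ball of $L^\infty(\mu)$ has the form
$g_1-g_2+i(g_3-g_4)$ with $0\leq g_j\leq1$, so we obtain
\begin{equation}\label{red}
\Delta_n\leq4\int_{-T}^T\|\bD_n(\theta)\|\frac{\dd\theta}{|\theta|}
+\frac CT+C\kappa^n .
\end{equation}

Take $T=Ln^{s/2}$ with $L>\delta$ fixed. By Theorem~\ref{t3}, the range
$|\theta|\leq\delta\sqrt n$ contributes $o(n^{-s/2})$. On the rest of $[-T,T]$ the
point $t=\theta/\sqrt n$ lies in
\[
J=\{\delta\leq|t|\leq L\}\ \mbox{ if }k=3,\qquad
J=\{|t|\geq\delta\}\ \mbox{ if }k>3.
\]
The non-lattice property and continuity, together with (\ref{cramer}) when $k>3$,
give $\sup_J|\widehat\mu_f|<1$. By Lemma~\ref{ltwo} there is $\rho<1$ such that
$\|\bP_t^n\|\leq\rho^{\lfloor n/2\rfloor}$ on $J$. The other terms of (\ref{D})
are bounded on this range by $Ce^{-\theta^2/4}\leq Ce^{-\delta^2n/4}$. The integral
of $\dd\theta/|\theta|$ over the range is $O(\ln n)$, so its contribution to
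(\ref{red}) is exponentially small. Hence
$\limsup_nn^{s/2}\Delta_n\leq C/L$, and we let $L\to\infty$.
\end{proof}

It remains to compute the coefficients. This computation plays no part in the
proof of the theorems.

\begin{proof}[Proof of Corollary \ref{c1}]
Let $\lambda^{(j)}$ be the coefficient of $(it)^j/j!$ in $\lambda_t$, and put
$\mathbf L_j=\bP^{(j)}-\lambda^{(j)}\bI$. Apply Leibniz's rule to
$(\bP_t-\lambda_t\bI)\bPi_t=\bPi_t(\bP_t-\lambda_t\bI)=0$ and $\bPi_t^2=\bPi_t$.
For $1\leq m\leq k$ this gives
\begin{align*}
(\bI-\bP)\bPi^{(m)}&=\textstyle\sum_{j=1}^m\binom mj\mathbf L_j\bPi^{(m-j)}
=:\mathbf U_m,\\
\bPi^{(m)}(\bI-\bP)&=\textstyle\sum_{j=1}^m\binom mj\bPi^{(m-j)}\mathbf L_j
=:\mathbf V_m,\\
\bPi^{(m)}-\bPi\bPi^{(m)}-\bPi^{(m)}\bPi
&=\textstyle\sum_{j=1}^{m-1}\binom mj\bPi^{(j)}\bPi^{(m-j)}=:\mathbf Z_m .
\end{align*}
The first line implies $\bPi\mathbf U_m=0$, which determines $\lambda^{(m)}$ from
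the earlier coefficients. Since $\bE(\bI-\bP)=(\bI-\bP)\bE=\bI-\bPi$, the three
lines combine to
\begin{equation}\label{rec}
\bPi^{(m)}=\bE\mathbf U_m+\mathbf V_m\bE-\mathbf Z_m .
\end{equation}
For $m=1$ we have $\lambda^{(1)}=0$, so
$\bPi^{(1)}=\bE\bP^{(1)}\bPi+\bPi\bP^{(1)}\bE$. Substitute this into (\ref{coef})
and apply Theorem~\ref{t2}.
\end{proof}

\bigskip\noindent{\bf References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=2pt\parsep=0pt}
\item Bobkov, S.G., Chistyakov, G.P., G\"otze, F., 2011. Non-uniform bounds in
local limit theorems in case of fractional moments. arXiv:1104.3759.
\item Brauer, A., 1952. Limits for the characteristic roots of a matrix. IV.
Applications to stochastic matrices. Duke Math. J. 19, 75--91.
\item Chino, Y., Kinjo, K., Oizumi, R., 2026. An explicit representation of the
dominant eigenstructure for positive operators on Banach lattices.
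arXiv:2602.11723.
\item Fernando, K., Liverani, C., 2018. Edgeworth expansions for weakly dependent
random variables. arXiv:1803.07667.
\item Fernando, K., P\`ene, F., 2020. Expansions in the local and the central
limit theorems for dynamical systems. arXiv:2008.08726.
\item Hafouta, Y., Pathirana, L., Williams, B., 2026. Local limit theorems and
Edgeworth expansions for some classes of inhomogeneous Markov chains.
arXiv:2611.20233.
\item Hennion, H., Herv\'e, L., 2001. Limit Theorems for Markov Chains and
Stochastic Properties of Dynamical Systems by Quasi-Compactness. Lecture Notes in
Math. 1766, Springer, Berlin.
\item Herv\'e, L., P\`ene, F., 2009. The Nagaev--Guivarc'h method via the
Keller--Liverani theorem. arXiv:0901.4617.
\item Jensen, J.L., 1991. Saddlepoint expansions for sums of Markov dependent
variables on a continuous state space. Probab. Theory Related Fields 89, 181--199.
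\item Kloeckner, B.R., 2017. Effective perturbation theory for linear operators.
arXiv:1703.09425.
\item Kontoyiannis, I., Meyn, S.P., 2003. Spectral theory and limit theorems for
geometrically ergodic Markov processes. Ann. Appl. Probab. 13, 304--362.
\item Nagaev, S.V., 1957. Some limit theorems for stationary Markov chains. Teor.
Veroyatnost. i Primenen. 2, 389--416.
\item Nagaev, S.V., 1961. More exact statements of limit theorems for homogeneous
Markov chains. Teor. Veroyatnost. i Primenen. 6, 67--86.
\item Nummelin, E., 1984. General Irreducible Markov Chains and Non-Negative
Operators. Cambridge University Press, Cambridge.
\item Petrov, V.V., 1975. Sums of Independent Random Variables. Springer, Berlin.
\item Szewczak, Z.S., 2007. Edgeworth expansions in operator form.
arXiv:0712.4199.
\end{list}
\end{document}
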